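\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cE}{\mathcal E}
\newcommand{\dN}{d_{\mathrm N}}
\newcommand{\dDS}{d_{\mathrm{DS}}}
\newcommand{\Ls}{L^\star}
\newcommand{\Lb}{\bar L}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Eh}{\widehat{\mathbb E}}

\title{Optimistic Rates Below the Oracle Risk\\ in Multiclass and List Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

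\begin{abstract}
Optimistic bounds measure statistical fluctuation by the risk $\Ls$ of the
best hypothesis. For a class of Natarajan dimension $\dN$ and DS dimension
$\dDS$, Li, Han, Jiang and Gao proved the excess-risk bound
$\widetilde O(\sqrt{\Ls\dN/n}+\dDS/n)$. We replace $\Ls$ by a quantity that
can be arbitrarily smaller: the probability $v$ that the best hypothesis is
right and a rival is wrong. The rival is either the worst $\eps$-optimal
classifier or any baseline handed to the learner. With no assumption on the
distribution and no hidden logarithms,
\[
 O\Bigl(\frac{v\,(\dN\log(e+\Ls/v)+\log(1/\delta))}{\eps^2}
 +\frac{\dDS+\log(1/\delta)}{\eps}\Bigr)
\]
observations suffice for excess risk $\eps$, and every term is necessary.
This determines the minimax rate on the whole range of $\Ls$. The
coefficient of $\dN$ is $(1-\Ls)\log\frac1{1-\Ls}$, which vanishes at both
ends. The method extends to lists of size $r$ that compete with $r$-tuples of
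hypotheses. There we obtain the optimal rate whenever the oracle risk is at
least $1/r$, show that the price of the list size is $r\log r$, and refute
the conjecture that the $r$-ary Natarajan dimension governs the problem.
\end{abstract}

\section{Introduction}

Two classifiers are hard to compare only because of observations on which one
is right and the other is wrong. Observations on which both fail add to the
risk but not to the difficulty. An optimistic rate bounds the mass of the
first kind by the oracle risk $\Ls$, and so charges for both kinds. For binary
classes of VC dimension $d$, the optimal bound of this type is
$\sqrt{\Ls(d+\log(1/\delta))/n}+(d+\log(1/\delta))/n$ \cite{MQZ}. For
multiclass problems, building on \cite{CEH,Pab}, Li, Han, Jiang and Gao
\cite[Theorem~3.1]{LHJG} bounded the excess risk by a constant times
\begin{equation}\label{eq:old}
 \sqrt{\frac{\Ls(\dN\log^3(en)+\log(1/\delta))}{n}}
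 +\frac{\dN\log^3(en)+\dDS\log^2(en)+\log(1/\delta)}{n}.
\end{equation}
They matched this up to logarithms for $\Ls\le1/8$.

With many labels, shared failures can make up almost all of the risk. If the
best predictor of a customer's next purchase is right once in a thousand
times, then $\Ls\approx1$ and \eqref{eq:old} is no better than the worst-case
rate. The same happens when a noisy task comes with a trained baseline that
the class improves only on a small set. Deleting the logarithms from
\eqref{eq:old} helps in neither case. We ask which quantity should stand in
place of $\Ls$, and what the exact rate then is.

\paragraph{The result.}
Call $\P(h(X)=Y\ne g(X))$ the \emph{miss} of a classifier $g$ against the
comparator $h$. Theorem~\ref{thm:main} replaces the product $\Ls\log^3(en)$
by $v\log(e+\Ls/v)$ and leaves no logarithm on $\dDS$. In part (a), $v$ is
the largest miss of an $\eps$-optimal classifier. It is at most
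$\min\{\Ls+\eps,1-\Ls\}$, and the learner has no tuning parameters. In part
(b), $v$ is the miss of a given baseline, and the output is also no worse
than that baseline. Theorem~\ref{thm:lower} matches both parts up to
constants, including the dependence on $\delta$. At oracle accuracy $1/k$,
for example, the $\dN/\eps^2$ term of the sample complexity shrinks by a
factor of order $k/\log k$, and in general by no more.

\begin{table}[t]
\centering\small
\caption{Excess-risk scales at constant confidence, with
$\psi(L)=(1-L)\log\frac1{1-L}$.}
\begin{tabular}{@{}lll@{}}
\toprule
Setting & Excess-risk scale & Source\\
\midrule
Binary & $\sqrt{\Ls d/n}+d/n$ & \cite{MQZ}\\
Multiclass & $\widetilde O(\sqrt{\Ls\dN/n}+\dDS/n)$ & \cite{LHJG}\\
Lists vs.\ tuples & $\widetilde O(\sqrt{\Ls r\dN/n}+r\dDS/n)$ & \cite{LHJG}\\
\midrule
Multiclass, miss $v$ & $\sqrt{v\dN\log(e+\Ls/v)/n}+\dDS/n$
 & Theorems~\ref{thm:main}, \ref{thm:lower}\\
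Multiclass, any $\Ls$ & $\sqrt{\psi(\Ls)\dN/n}+\dDS/n$
 & Corollary~\ref{cor:range}, Theorem~\ref{thm:lower}\\
Lists vs.\ tuples & $\sqrt{v\,r\dN\log(er/v)/n}+r\dDS/n$
 & Theorems~\ref{thm:list}, \ref{thm:listlower}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Why the standard tools fall short.}
Variance-dependent bounds are usually proved by localizing an empirical
process \cite{MN,Kol}. That needs uniform convergence, which can fail for
learnable multiclass classes. The compression route of \cite{CEH,LHJG} avoids
uniform convergence, but its description length grows with $n$. Moreover, a
compressed predictor imitates $h$ only where $h$ is right. Two such
predictors can be far apart, so they cannot be chained directly.

\paragraph{What is transferred.}
We take from \cite{CEH} the idea of learning, by multiplicative weights, a
menu that contains the correct labels of the comparator. The DS dimension
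enters only through the density theorem of \cite{Pab}. Prediction by counting
shattered sets comes from \cite{AHHM}, and chaining with PAC-Bayesian
increments from \cite{AB}. We pass from leave-one-out bounds to
high-probability bounds by the suffix averaging of \cite{ACSZ}, in the
variance-sensitive form of \cite{MQZ}.

\paragraph{What the paper adds.}
There are three new steps. First, we learn a menu at every scale, with no
logarithmic overhead in sample size, that usually offers a single label when
the risk is small. Second, inside each menu we build a random predictor with
small miss. Its description costs one logarithm, plus a charge for the
observations on which it beats $h$. Third, we chain these predictors and stop
at the first one that beats $h$ often enough to pay this charge.

\paragraph{Further related work.}
Zou \cite{Zou} obtained the worst-case rate $\sqrt{d/n}$ for binary partial
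classes by chaining one-sided approximations, with a different stopping rule.
Ashkezari and Ben-David \cite{ABD} chain one-sided covers in online multiclass
learning. Dewasurendra \cite{Dew} proved the transductive rate
$\widetilde\Theta(\sqrt{\dN/n}+\dDS/n)$. Binary rates under noise conditions
are studied in \cite{MN,HWX}, and our modulus is a one-sided relative of the
moduli in \cite{MN,Kol}.

\paragraph{Organization.}
Section~\ref{sec:setting} sets up the argument. Sections~\ref{sec:upper}
and~\ref{sec:lower} give the upper and lower bounds, and
Section~\ref{sec:list} treats lists. Section~\ref{sec:disc} records what
remains open. The appendices contain the proofs.

\section{Setting and proof architecture}\label{sec:setting}

Logarithms are natural. The letters $C,c$ denote positive universal constants
that may change from line to line. Numbered constants are fixed.

\subsection{Setting and dimensions}

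The label set $\cY$ is finite or countable, and $\cH\subseteq\cY^\cX$.
Observations $Z=(X,Y)$ are iid from an arbitrary distribution. Put
$L(f)=\P(f(X)\ne Y)$ and $\Ls=\inf_{h\in\cH}L(h)$. As in \cite{LHJG}, all
maps we construct are assumed measurable after tie-breaking. This is automatic
for countable $\cX$.

A \emph{cube} on a finite set of points is a product of two-element label
sets, one for each point. A \emph{pseudo-cube} is a nonempty finite set of
label vectors in which every vector has, for every coordinate, a neighbor
that differs from it exactly there. The Natarajan dimension $\dN$ is the
largest number of points on which the trace of $\cH$ contains a cube. The DS
dimension $\dDS$ is defined in the same way with pseudo-cubes. We assume
$1\le\dN\le\dDS<\infty$.

We treat classifiers and lists together; outside Section~\ref{sec:list} the
reader may take $r=1$. A \emph{predictor} is a map $q:\cX\times\cY\to[0,1]$
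with $1\le\sum_yq(x,y)\le r$ for all $x$. Its risk is $L(q)=1-\E q(Z)$. For
$r=1$ it is a randomized classifier. Classifiers and lists are identified with
their indicators.

A predictor is \emph{rounded} by systematic sampling. Lay half-open intervals
of lengths $q(x,y)$, $y\in\cY$, end to end starting from $0$. Let $q^U(x)$
consist of the labels whose intervals meet $U+\mathbb Z$. This list has
between $1$ and $r$ labels. For $U$ uniform on $[0,1)$, it contains $y$ with
probability $q(x,y)$.

\subsection{Miss, gain and the modulus}

Fix a comparator $h=(h^1,\dots,h^r)\in\cH^r$. Let
$\chi(x,y)=\ind\{y\in\{h^1(x),\dots,h^r(x)\}\}$ and $L(h)=1-\E\chi$. Set
\[
 a_q=\chi\,(1-q),\qquad b_q=(1-\chi)\,q .
\]
The \emph{miss} of $q$ is $a(q)=\E a_q$ and its \emph{gain} is
$b(q)=\E b_q$. Both are affine in $q$. We have $|\chi-q|=a_q+b_q$, and the
excess risk is
\[
 \cE(q)=L(q)-L(h)=a(q)-b(q).
\]
For $\eps>0$ define the \emph{modulus}
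$\omega_h(\eps)=\sup\{a(q):q\text{ a predictor with }\cE(q)\le\eps\}$.

\begin{lemma}[Modulus calculus]\label{lem:mod}
We have $\omega_h(\eps)\le\min\{L(h)+\eps,\,1-L(h)\}$. Every predictor
satisfies $a(q)\le\omega_h(\eps)\max\{1,\cE(q)/\eps\}$.
\end{lemma}

\begin{proof}
The first claim follows from $a_q\le1-q$ and $a_q\le\chi$. For the second,
suppose $\cE(q)>\eps$ and put $t=\eps/\cE(q)$. The predictor $tq+(1-t)\chi$
has excess $\eps$ and miss $t\,a(q)$.
\end{proof}

\subsection{Three blocks and a ladder of scales}

The first block of the sample fixes a reference classifier $g$ and a number
$\Lb$ of the order of its risk. All later work takes place at the scales
\[
 \alpha_j=2^{-j}\Lb,\qquad j\ge0 .
\]
The second block describes, for each $j$, a predictor with miss
$O(\alpha_j)$. The description has length $O(\dN j)$ as long as the gain is
also $O(\alpha_j)$, and in that case consecutive predictors are close and can
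be chained. If instead the gain is much larger than $\alpha_j$, the predictor
is already better than $h$ and the chain stops. A chain that starts at
$\alpha_s\approx v$ has $s\approx\log(\Lb/v)$, which is the logarithm in our
bound. The third block chooses $s$ and a rounding.

\section{The upper bound and its modules}\label{sec:upper}

For $v>0$ write
\[
 \mathsf N(L,v,\eps,\delta)
 =\frac{v\,\bigl(\dN\log(e+L/v)+\log(1/\delta)\bigr)}{\eps^2}
 +\frac{\dDS+\log(1/\delta)}{\eps}.
\]
This function is increasing in $v$.

\begin{theorem}[Learning at the scale of the miss]\label{thm:main}
There are a universal constant $C$ and, for each $\cH$, two randomized
learners returning deterministic classifiers, with the following guarantees.
Take any distribution, any $h\in\cH$, $\eps\in(0,1)$, $\delta\in(0,1/2]$ and
$v>0$, and let $n\ge C\,\mathsf N(L(h),v,\eps,\delta)$.
\begin{enumerate}
\item[(a)] The first learner receives only the sample. If
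$\omega_h(\eps)\le v$, then $L(\widehat f)\le L(h)+\eps$ with probability at
least $1-\delta$.
\item[(b)] The second learner also receives $\delta$ and an arbitrary
classifier $g$. If $\P(h(X)=Y\ne g(X))\le v$, then
$L(\widehat f)\le\min\{L(g),\,L(h)+\eps\}$ with probability at least
$1-\delta$.
\end{enumerate}
\end{theorem}

In terms of $\Ls$ alone, part (a) gives the following. Put
$\psi(L)=(1-L)\log\frac1{1-L}$ and $\psi(1)=0$, so that
$L(1-L)\le\psi(L)\le L$.

\begin{corollary}[The whole range of oracle risks]\label{cor:range}
For every distribution, $n\ge1$ and $\delta\in(0,1/2]$, with probability at
least $1-\delta$ the first learner satisfies
\[
 L(\widehat f)-\Ls\le C\left(
 \sqrt{\frac{\psi(\Ls)\,\dN+\Ls(1-\Ls)\log(1/\delta)}{n}}
 +\frac{\dDS+\log(1/\delta)}{n}\right).
\]
\end{corollary}

\begin{proof}
Let $2\eps$ be the right side. We may assume $\eps<1$ and $\Ls<1$. Choose $h$
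with $L(h)\le\Ls+\eps$ and use Lemma~\ref{lem:mod}. If $\Ls\le1/2$, take
$v=\Ls+2\eps$. Then $\log(e+L(h)/v)\le2$ and
$\Ls\le2\Ls(1-\Ls)\le2\psi(\Ls)$. If $\Ls>1/2$, take $v=1-\Ls$. Then
$v\le2\Ls(1-\Ls)$ and $v\log(e+1/v)=O(\psi(\Ls))$. In both cases the
condition on $n$ holds once the constant in the corollary is large enough.
\end{proof}

\subsection{The chaining module}

A \emph{leave-one-out rule} on $[N]=\{1,\dots,N\}$ receives an index $i$ and
all coordinates of $y\in\cY^N$ except $y_i$. It returns the values
$q(i,\cdot)$ of a predictor. Let $\hat a$ and $\hat b$ be the averages over
$i$ of $a_q(i,y_i)$ and $b_q(i,y_i)$.

\begin{theorem}[Relative chaining]\label{thm:chain}
Let $W\subseteq\cY^N$ be nonempty, with dimensions at most $\dN$ and $\dDS$.
Fix $g\in\cY^N$, $\Lb\in(0,1]$ and integers $r,s\ge1$, and put
$\eta_j=\sqrt{\dN j/(N\alpha_j)}$. There is a leave-one-out rule such that
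\[
 \hat a-\hat b\le C\Bigl(\eta_s\,(\hat a+\hat b+r\alpha_s)
 +\frac{r\dDS}{N}\Bigr)
\]
for all $y\in\cY^N$ and $h\in W^r$ for which each of $g,h^1,\dots,h^r$
differs from $y$ in at most $\Lb N$ coordinates. The rule puts mass only on
labels used by $g$ or by members of $W$.
\end{theorem}

\begin{proposition}[Population form]\label{prop:pop}
There are constants $c_1>0$ and $C_1\ge1$ with the following property. From a
classifier $g$, the parameters $\Lb,r,s$ and $2k$ observations one can compute
a predictor $\widehat q_s$, supported on labels used by $g$ or $\cH$, as
follows. Let $h\in\cH^r$ and $u\ge1$. Suppose either that $\Lb=1$, or that
$r=1$, $\max\{L(g),L(h)\}\le\Lb/4$ and $k\Lb\ge6u$. Then for each $\lambda$
with $\sqrt{\dN s/(k\alpha_s)}\le\lambda\le c_1$, with probability at least
$1-6e^{-u}$,
\begin{equation}\label{eq:pop}
 \cE(\widehat q_s)\le C_1\Bigl(\lambda\,b(\widehat q_s)+\lambda r\alpha_s
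 +\frac{r\dDS}{k}+\frac{u}{\lambda k}\Bigr).
\end{equation}
\end{proposition}

\subsection{The learners}\label{sec:learner}

Let $k=\lfloor n/6\rfloor$; if $k=0$, return any classifier. Take disjoint
blocks $S_1,S_2,S_3$ of sizes $3k,2k,k$. Put $u=\log(20/\delta)$, which only
learner (b) uses.
\begin{enumerate}
\item \emph{Reference.} Learner (a) computes $g$ from $2k$ observations of
$S_1$ by Lemma~\ref{lem:ref}. Learner (b) uses its baseline. Set
$\Lb=\min\{1,16\widehat L(g)+1/k\}$, where $\widehat L$ is the empirical risk
on the other $k$ observations.
\item \emph{Candidates.} For each $s\in[n]$ compute $\widehat q_s$ from
$S_2$. Before doing so, learner (b) independently replaces each label
$Y\ne g(X)$ by a new symbol $\bot$ with probability
$\min\{1,2C_1\lambda_s\}$, where
$\lambda_s=\sqrt{(\dN s+u)/(k\alpha_s)}$. Draw independent uniform
$U_1,U_2,\dots$ and put
\[
 G_j=\{g\}\cup\{\widehat q_s^{\,U_i}:s\le j,\ i\le2^j\},\qquad j\in[n].
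\]
\item \emph{Selection.} Let $\hat\sigma(f,f')$ be the square root of the
number of observations in $S_3$ on which $f$ is right and $f'$ is wrong.

Learner (a) keeps an incumbent $f'$, initially $g$. For $j=1,\dots,n$ in
turn, as long as some $f\in G_j$ has
$\hat\sigma(f,f')>\hat\sigma(f',f)+6\sqrt j$, it makes that $f$ the
incumbent. Each change lowers the empirical risk, so this terminates. The last
incumbent is returned.

Learner (b) maximizes, over $u\le j\le n$ and $f\in G_j$, the score
\[
 (\hat\sigma(f,g)-3\sqrt j)_+^2-(\hat\sigma(g,f)+3\sqrt j)^2 .
\]
It returns a maximizer if some score is positive, and $g$ otherwise.
\end{enumerate}

\section{A matching lower bound}\label{sec:lower}

Call a distribution an \emph{$(L,v,\eps)$-instance} if $\Ls=L$ and this risk
is attained by some $h$ with $\omega_h(\eps)\le v$. A learner \emph{solves}
these instances if on each of them it has excess risk at most $\eps$ with
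probability at least $1-\delta$. It may be randomized and may know all
parameters.

\begin{theorem}[Lower bound at fixed risk and miss]\label{thm:lower}
For all $1\le\dN\le\dDS$ there is a class with exactly these dimensions, on a
finite domain with countably many labels, such that the following holds. Let
$L\in[0,1)$, $\delta\le1/8$ and $64\eps\le v\le1-L$. A learner that solves the
$(L,v,\eps)$-instances needs $n\ge c(\dDS+\log(1/\delta))/\eps$. If also
$v\le L$, it needs
\[
 n\ge c\,\mathsf N(L,v,\eps,\delta).
\]
Both bounds hold even if the learner is given a baseline with miss at most
$v$.
\end{theorem}

Take $v=\max\{64\eps,\min\{L,1-L\}\}$. Together with
Corollary~\ref{cor:range}, this shows that for every $L\in[0,1)$,
$\eps\le(1-L)/64$ and $\delta\le1/8$, the sample complexity at oracle risk
$L$, in the worst case over classes with the given dimensions, is
\[
 \Theta\Bigl(\frac{\psi(L)\,\dN+L(1-L)\log(1/\delta)}{\eps^2}
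 +\frac{\dDS+\log(1/\delta)}{\eps}\Bigr).
\]
(When $L<64\eps$, the second term dominates.)

The logarithm has a simple source. An error budget $L$ leaves room for about
$L/v$ nearly equiprobable labels at each of $\dN$ points, and the learner must
find the slightly heavier one. For fixed parameters only finitely many labels
are used.

\section{Extension: lists against tuples}\label{sec:list}

Now the learner returns at most $r$ labels per point. The comparator is a
tuple $h\in\cH^r$, and $\Ls$ is the infimum of $L(h)$ over tuples.

\begin{theorem}[Upper bound for lists]\label{thm:list}
For each $\cH$ and $r\ge2$ there is a learner, receiving only the sample, with
the following guarantee. Let $h\in\cH^r$, $\eps\in(0,1)$,
$\delta\in(0,1/2]$ and $v\in(0,1]$, with $\omega_h(\eps)\le v$. The output has
risk at most $L(h)+\eps$ with probability at least $1-\delta$ whenever
\[
 n\ge C\Bigl(\frac{v\,(r\dN\log(er/v)+\log(1/\delta))}{\eps^2}
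 +\frac{r\dDS+\log(1/\delta)}{\eps}\Bigr).
\]
\end{theorem}

This is learner (a), run with $\Lb=1$ and an arbitrary $g$.

\begin{theorem}[Lower bound for lists]\label{thm:listlower}
For all $r\ge2$ and $3\le\dN\le\dDS$ there is a class with these dimensions
such that, for $\delta\le1/8$ and $64\eps\le v\le\min\{L,1-L\}$, solving the
$(L,v,\eps)$-instances requires
\[
 n\ge c\Bigl(\frac{v\,(r\dN\log(erL/v)+\log(1/\delta))}{\eps^2}
 +\frac{r\dDS+\log(1/\delta)}{\eps}\Bigr).
\]
\end{theorem}

The two bounds agree up to constants when $L\ge1/r$. In particular, for
$\dN\ge3$ and small $\eps,\delta$, the worst-case sample complexity against
tuples is
\[
 \Theta\bigl((r\dN\log r+\log(1/\delta))/\eps^2+r\dDS/\eps\bigr).
\]
The factor $r\log r$ parallels the VC dimension of $r$-fold unions \cite{EA}.

The $r$-ary Natarajan dimension is defined with $r+1$ labels per point in
place of two. The $r$-ary DS dimension requires $r$ neighbors per coordinate
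in place of one. It was conjectured in \cite[Remark~5.5]{LHJG} that the
former controls the fluctuation against tuples, up to factors polynomial in
$r$. This is false.

\begin{corollary}[The $r$-ary dimensions do not suffice]\label{cor:conj}
For all $r\ge2$ and $d\ge1$ there is a finite class whose $r$-ary Natarajan
and DS dimensions equal one, and for which solving the $(L,v,\eps)$-instances
requires $n\ge c\,vrd/\eps^2$ whenever $\delta\le1/8$ and
$64\eps\le v\le\min\{L,1-L\}$.
\end{corollary}

\section{Discussion}\label{sec:disc}

\paragraph{The roles of the parameters.}
The miss $v$ sets the scale of the fluctuation. The oracle risk enters only
through $\log(e+\Ls/v)$, which counts the alternatives that the noise can
hide. The DS dimension pays for finding the relevant labels, and this cost
depends on neither $v$ nor $\Ls$.

\paragraph{Limitations.}
The learners are not computationally efficient, and the constants are large.
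Learner (b) needs $\delta$. The lower bounds concern a worst-case class with
the given dimensions. For $r\ge2$ and $L$ much smaller than $1/r$, our upper
bound has $\log(er/v)$ while our lower bound has $\log(erL/v)$.

\paragraph{Open questions.}
\begin{enumerate}
\item Which of these two logarithms is correct for lists at small risk?
\item Which parameter gives the rate of each individual class as $\Ls\to1$?
\end{enumerate}

\appendix
\section{Proofs for the upper bounds}

\subsection{Imported modules}

The first lemma is the density theorem \cite[Theorem~1]{Pab}, combined with
the orientation of one-inclusion graphs \cite{DS}. The compactness argument
for infinite label sets is also in \cite{Pab}.

\begin{lemma}[One-inclusion rule]\label{lem:oig}
Let $I$ be finite and let $W\subseteq\cY^I$ have DS dimension at most $d$.
Some deterministic single-label leave-one-out rule makes at most $d$ errors on
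every $w\in W$.
\end{lemma}

The second is the martingale argument of \cite{ACSZ,MQZ}. We include a proof
of the form we need.

\begin{lemma}[Suffix averaging]\label{lem:suffix}
Let $\phi(z;S)\in[0,1]$ be symmetric in the sample $S$, and let
$Z_1,\dots,Z_{2k}$ be iid. Put
\[
 F=\frac1k\sum_{t=k+1}^{2k}\E_Z\,\phi(Z;Z_{<t}),\qquad
 \widehat F=\frac1k\sum_{t=k+1}^{2k}\frac1t\sum_{i\le t}
 \phi\bigl(Z_i;(Z_l)_{l\le t,\,l\ne i}\bigr).
\]
For $0<\lambda\le1/2$ and $u>0$, each of the inequalities
$F\le(1+2\lambda)\widehat F+3u/(\lambda k)$ and
$\widehat F\le(1+2\lambda)F+3u/(\lambda k)$ holds with probability at least
$1-2e^{-u}$.
\end{lemma}

\begin{proof}
Let $\xi_t=\phi(Z_t;Z_{<t})$ for $k<t\le2k$. Given $Z_{<t}$, the mean of
$\xi_t$ is the $t$-th summand of $F$. Given the multiset $\{Z_1,\dots,Z_t\}$
and $Z_{t+1},\dots,Z_{2k}$, its mean is the $t$-th summand of $\widehat F$.
The latter conditionings form a filtration in reverse time. Write $m_t$ for
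either conditional mean. Conditionally,
$\E e^{\lambda\xi_t}\le e^{(\lambda+\lambda^2)m_t}$ and
$\E e^{-\lambda\xi_t}\le e^{-(\lambda-\lambda^2/2)m_t}$. By Markov's
inequality, each of
\[
 \textstyle\sum\xi_t\le(1+\lambda)\sum m_t+u/\lambda,\qquad
 (1-\lambda/2)\sum m_t\le\sum\xi_t+u/\lambda
\]
fails with probability at most $e^{-u}$. Combine the first for one filtration
with the second for the other, and use
$(1+\lambda)/(1-\lambda/2)\le1+2\lambda$.
\end{proof}

A family of leave-one-out rules defines a learner. Given a sample and a query
point, order all their points at random and apply the rule for the traces of
$\cH$ and $g$ on that sequence, hiding the label of the query. Then average
over the order. The result is symmetric in the sample and inherits every
affine leave-one-out inequality. Traces have dimensions at most $\dN$ and
$\dDS$, even when points repeat. The \emph{suffix average} is the mean of
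these predictors over the samples $Z_{<t}$, $k<t\le2k$.

\subsection{A constant-factor rule}

The next lemma is a multiclass analogue of a bound of Long \cite{Long}.

\begin{lemma}[Robust rule]\label{lem:robust}
Let $I$ be finite and let $W\subseteq\cY^I$ be nonempty, with DS dimension at
most $d$, where $d\ge1$. Some deterministic single-label leave-one-out rule
makes at most $C_0(d+\operatorname{dist}(y,W))$ errors on every $y\in\cY^I$.
Here $C_0=640$ and $\operatorname{dist}$ is Hamming distance.
\end{lemma}

\begin{proof}
Let $W^\rho$ be the set of vectors within distance $\rho$ of $W$. We first
show that its DS dimension is at most $32(d+5\rho)$.

Suppose its projection to some $D$ coordinates contains a pseudo-cube. Draw
$w$ uniformly from the pseudo-cube, reveal its coordinates in random order,
and predict those revealed at times $t>D/2$. Given all other coordinates, each
coordinate is uniform on at least two labels. So every strategy makes at least
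$D/4$ errors in expectation.

For each subset $E$ of the $D$ coordinates define an expert. It ignores the
coordinates in $E$ and applies Lemma~\ref{lem:oig} to the projection of $W$
on the other coordinates seen so far, including the current one. Each $w$
agrees with a member of $W$ outside some $E$ with $|E|\le\rho$. That expert
errs at time $t$ with probability at most $(d+\rho)/t$, so it makes at most
$d+\rho$ errors in expectation.

Run weighted majority \cite{LW} with initial weights $32^{-|E|}$, whose sum
is at most $e^{D/32}$, and halve the weight of each wrong expert. Every error
of the plurality vote multiplies the total weight by at most $3/4$. Comparing
with the weight of expert $E$ gives
\[
 \tfrac D4\log\tfrac43\le\tfrac D{32}+\rho\log32+d+\rho .
\]
Since $\log(4/3)>1/4$, we get $D\le32(d+5\rho)$.

To predict $y_i$, compute the distance $\rho_i$ from the other coordinates of
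$y$ to the corresponding projection of $W$. Use the rule of
Lemma~\ref{lem:oig} for $W^{\rho'}$, where $\rho'\in\{1,2,4,\dots\}$ is the
least value exceeding $\rho_i$. If $\rho=\operatorname{dist}(y,W)$, then
$\rho_i\in\{\rho-1,\rho\}$. So $\rho'$ takes at most two values, both in
$[\rho,2\rho+1]$. The number of errors is therefore at most
$64(d+10\rho+5)\le640(d+\rho)$.
\end{proof}

\begin{lemma}[Reference classifier]\label{lem:ref}
From $2k$ observations one can compute a classifier $g$ such that, for each
$h\in\cH$ and $u\ge1$, we have $L(g)\le C(L(h)+(\dDS+u)/k)$ with probability
at least $1-3e^{-u}$.
\end{lemma}

\begin{proof}
With probability at least $1-e^{-u}$, $h$ makes at most $4kL(h)+u$ errors on
the sample. By Lemma~\ref{lem:suffix} with $\lambda=1/2$, the suffix average
$q$ of the robust rule then satisfies the stated bound. Let $g(x)$ maximize
$q(x,\cdot)$. If $g(x)\ne y$ then $q(x,y)\le1/2$, so $L(g)\le2L(q)$.
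\end{proof}

\subsection{Sparse menus}

From here through Appendix~\ref{app:chain}, fix $W,g,\Lb,y,h$ as in
Theorem~\ref{thm:chain}. Let $X_1,\dots,X_N$ be a uniformly random ordering of
$[N]$, and put $Y_t=y_{X_t}$ and $Z_t=(X_t,Y_t)$.

We will build a predictor $q$ without reading $Y_N$ or $h$. The leave-one-out
rule returns $\E[q(X_N,\cdot)\mid X_N=i]$ at index $i$. Hence
$\hat a=\E a_q(Z_N)$ and $\hat b=\E b_q(Z_N)$. We repeatedly use
\emph{exchangeability}: a function determined by $Z_{<t}$ and independent
coins has the same expected value at $Z_t$ as at any later position.

Let $M=\lfloor N/4\rfloor$. Let $I_1,I_2,I_3$ be the first three segments of
$M$ positions, and let $I_4$ be the last $M$ positions. For a small constant
$c_0$, let $J$ be the largest $j\ge1$ with
\begin{equation}\label{eq:J}
 \eta_j\le c_0\quad\text{and}\quad\dDS\le c_0N\alpha_j ,
\end{equation}
and let $J=0$ if there is none. Then \eqref{eq:J} holds for all
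$1\le j\le J$, and $M\ge N/5$ if $J\ge1$. The constants in the next two
lemmas do not depend on $c_0$, provided it is small enough.

\begin{lemma}[Sparse menus]\label{lem:menu}
From the segment $I_1$ and independent coins one can compute menus
$\mu_j:[N]\to2^{\cY}$ with finite values such that, for $1\le j\le J$ and
$i\le r$,
\[
 \P\bigl(h^i(X_N)=Y_N\notin\mu_j(X_N)\bigr)\le\alpha_j,\qquad
 \E\binom{|\mu_j(X_N)|}{2}\le2^{Cj}\Lb .
\]
\end{lemma}

\begin{proof}
Start from $\mu_0(x)=\{g(x)\}$, which satisfies the first bound with $j=0$.
Write $d=\dDS$. Stage $j$ uses three fresh consecutive sets of positions
$K,K',K''$ of sizes $m,m',m$, where
\[
 m=\lceil10C_0d/\alpha_j\rceil,\qquad m'=\lceil d/\Lb\rceil\le2d/\Lb .
\]
All stages together use $O(d/\alpha_J)$ positions, so they fit in $I_1$.

\emph{Experts.} Let $E=\{t\in K:Y_t\ne g(X_t)\}$. For $B\subseteq E$, take the
training set consisting of $(X_t,Y_t)$ for $t\in B$ and $(X_t,g(X_t))$ for
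$t\in K'$. At a new index $x$, let $f_B(x)$ be the prediction of the robust
rule for the projection of $W$ on the training indices and $x$. At training
indices put $f_B=g$.

Fix $i$. Call a position $t$ \emph{residual} if
$h^i(X_t)=Y_t\notin\mu_{j-1}(X_t)$. Let $B^*\subseteq E$ be the set of
residual positions in $K$, and let $f^*=f_{B^*}$. Note that $h^i$ and $g$
differ on at most $2\Lb N$ indices.

Label the residual positions of $K\cup\{N\}$ by $y$ and the positions of $K'$
by $g$. This vector has expected distance at most $2\Lb m'$ from the
projection of $W$. If $N$ is residual, an error of $f^*$ at $N$ is a
leave-one-out error on this vector. The positions of $K\cup\{N\}$ are
symmetric, so
\begin{equation}\label{eq:res}
 \P\bigl(N\text{ is residual},\ f^*(X_N)\ne Y_N\bigr)
 \le\frac{C_0(d+2\Lb m')}{m+1}\le\frac{\alpha_j}2 .
\end{equation}
Next label $B^*$ by $y$ and $K'\cup\{N\}$ by $g$. Symmetry of $K'\cup\{N\}$
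gives
\begin{equation}\label{eq:sparse}
 \P\bigl(f^*(X_N)\ne g(X_N)\bigr)
 \le\frac{C_0(d+2\Lb(m'+1))}{m'+1}\le3C_0\Lb .
\end{equation}

\emph{Weights.} Put $\beta=2^{-j}$ and $\Gamma=e^{14C_0j}$. Give $B$ the
initial weight $w_B=\beta^{|B|}(1+\beta)^{-|E|}$. These weights sum to one. By
induction $\E|B^*|\le2m\alpha_j$, and $\E|E|\le m\Lb$. Hence
$\E\log(1/w_{B^*})\le3jm\alpha_j$.

Process the positions $t\in K''$ in order. Let $\nu_t(x)$ consist of $g(x)$
and all labels predicted at $x$ by at least a fraction $\beta/\Gamma$ of the
current weight. Let $\pi_t(x)$ be the fraction that disagrees with $g(x)$.
Then multiply the weight of each $B$ by
\[
 1-\beta\,\ind\{f_B(X_t)\ne g(X_t)\}
 +\Gamma\,\ind\{f_B(X_t)=Y_t\notin\nu_t(X_t)\}.
\]
The total weight is multiplied by at most
$1-\beta\pi_t(X_t)+\beta\ind\{Y_t\ne g(X_t)\}$. Compare the final total weight
with that of $B^*$, using $\log(1-\beta)\ge-2\beta$:
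\begin{multline*}
 \sum_{t\in K''}\Bigl(14C_0j\,\ind\{f^*(X_t)=Y_t\notin\nu_t(X_t)\}
 +\beta\pi_t(X_t)\Bigr)\\
 \le\log\frac1{w_{B^*}}
 +\beta\sum_{t\in K''}\Bigl(2\cdot\ind\{f^*(X_t)\ne g(X_t)\}
 +\ind\{Y_t\ne g(X_t)\}\Bigr).
\end{multline*}
Let $(\nu,\pi)=(\nu_t,\pi_t)$ for a uniform $t\in K''$. Take expectations,
divide by $m$, and use \eqref{eq:sparse} and exchangeability:
\begin{equation}\label{eq:mw}
 14C_0j\,\P\bigl(f^*(X_N)=Y_N\notin\nu(X_N)\bigr)+\beta\,\E\pi(X_N)
 \le7C_0j\alpha_j .
\end{equation}

\emph{The menu.} Set $\mu_j=\mu_{j-1}\cup\nu$, which does not depend on $h$.
The first claim follows from \eqref{eq:res} and \eqref{eq:mw}. For the second,
$|\nu(x)|-1\le\pi(x)\Gamma/\beta$, where $\pi\le1$ and
$\E\pi(X_N)\le7C_0j\Lb$. Summing over stages gives $|\mu_j(x)|\le2^{Cj}$ for
all $x$, and $\E(|\mu_j(X_N)|-1)\le2^{Cj}\Lb$. Multiply these two bounds.
\end{proof}

\subsection{Predictors that pay for their description}

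\begin{lemma}[Description lemma]\label{lem:expert}
For $1\le j\le J$ there are distributions $P_j,Q_j$ on a finite set of
predictors, determined by $\mu_j$ and the segments $I_1,I_2$, such that only
$Q_j$ depends on $h$ and the following holds. Let $q_j\sim Q_j$, and define
the numbers $a_j=\E a_{q_j}(Z_N)$ and $b_j=\E b_{q_j}(Z_N)$. Then
\[
 a_j\le C_2r\alpha_j,\qquad
 \E\,\KL(Q_j\|P_j)\le CN\eta_j^2\,(r\alpha_j+b_j).
\]
\end{lemma}

\begin{proof}
Write $\mu=\mu_j$ and $\theta=\dN/(N\alpha_j)$. Let $R$ be the set of indices
not seen in $I_1$.

\emph{The potential.} Consider cubes on subsets of $R$ whose label pair at
each $x$ lies in $\mu(x)$, including the empty cube. A set $V\subseteq W$
\emph{shatters} a cube if its trace contains the cube. Give a cube on $l$
points weight $\theta^l$. Let $\Phi(V)$ be the total weight of the shattered
cubes, and let $\Phi_x(V)$ be the weight of those that involve $x$. Then
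$\Phi(\emptyset)=0$, $\Phi(V)\ge1$ for nonempty $V$, and
$\sum_x\Phi_x(V)\le\dN\Phi(V)$.

Let $\Pi=\sum_{x\in R}\binom{|\mu(x)|}2$. By Lemma~\ref{lem:menu},
$\theta\,\E\Pi\le\dN T$ with $T=2^{Cj}$. Since
$\Phi(W)\le\sum_{l\le\dN}(\theta\Pi)^l/l!\le T^{\dN}e^{\theta\Pi/T}$,
\begin{equation}\label{eq:pot}
 \E\log\Phi(W)\le C\dN j .
\end{equation}

For nonempty $V$, $x\in R$ and $y'\in\mu(x)$, put
\[
 V_{x,y'}=\{w\in V:w(x)=y'\},\qquad
 p(y')=\frac{\Phi(V_{x,y'})}{\Phi(V)}\in[0,1],\qquad
 o=\frac{\Phi_x(V)}{\theta\,\Phi(V)} .
\]
Suppose a cube is shattered by exactly $l\ge1$ of the sets $V_{x,y'}$. It does
not involve $x$. The set $V$ shatters it, and also shatters
$\binom l2\ge l-1$ extensions of it to $x$. Therefore
$\sum_{y'}p(y')\le1+o$.

Let $f(y')=p(y')^2/\sum_{y''}p(y'')^2$ on $\mu(x)$, and $f=0$ off $\mu(x)$. If
the denominator vanishes, or if $x\notin R$, let $f$ be the point mass at
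$g(x)$. For $x\in R$ and $y'\in\mu(x)$ we claim
\begin{equation}\label{eq:f}
 p(y')^2\le f(y')+o,\qquad 1-f(y')\le8(1-p(y'))^2+8o .
\end{equation}
The first holds because $\sum p^2\le1+o$. The second is trivial if $p(y')<1/2$
or $o>1$. Otherwise
$1-f(y')\le4\sum_{y''\ne y'}p(y'')^2\le4(1-p(y')+o)^2$, which implies it.

\emph{Two processes.} Let $m=\lceil\dN j/\alpha_j\rceil\le2N\eta_j^2\le M$.
Start with $V_1=\dots=V_r=W$ and pass through the first $m$ positions of
$I_2$. Let $p_i,o_i,f_i$ be the quantities above for the current $V_i$. The
current predictor is $q=\min\{1,\sum_if_i\}$.

At position $t$, evaluate all these quantities at $Z_t$. Call the step
\emph{active} if $Y_t\in\mu(X_t)$ and $\sum_if_i<1$. Inactive steps change
nothing. In an active step, each $V_i$ is independently replaced by
$(V_i)_{X_t,Y_t}$ with probability
\[
 p_i^2(1-p_i)\quad\text{(blind process)},\qquad
 (1-p_i)\,\ind\{h^i(X_t)=Y_t\}\quad\text{(informed process)}.
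\]
The sets stay nonempty in both processes, and the informed one keeps
$h^i\in V_i$. Given the data and the menu, let $P_j$ and $Q_j$ be the laws of
the predictor held just before a uniformly chosen step, in the blind and the
informed process respectively. All expectations below refer to the informed
process.

On active steps put $D_t=\sum_{i:h^i(X_t)=Y_t}(1-p_i)\log(1/p_i)$, and put
$D_t=0$ otherwise. This is the conditional expected decrease of
$\sum_i\log\Phi(V_i)$. Put $O_t=\sum_io_i$. Given the past, $X_t$ is uniform
on at least $N/2$ indices of $R$, and $\sum_{x\in R}o_i\le\dN/\theta$. With
\eqref{eq:pot} this gives
\begin{equation}\label{eq:DO}
 \sum_t\E D_t\le Cr\dN j\le Cmr\alpha_j,\qquad \E O_t\le2r\alpha_j .
\end{equation}

\emph{Miss.} In an active step with $h^i(X_t)=Y_t$, \eqref{eq:f} and
$\log(1/p)\ge1-p$ give
\begin{equation}\label{eq:right}
 1-f_i\le8D_t+8O_t .
\end{equation}
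In an inactive step with $Y_t\in\mu(X_t)$ we have $q(Z_t)=1$. So at every step
\[
 a_q(Z_t)\le\sum_i\ind\{h^i(X_t)=Y_t\notin\mu(X_t)\}+8D_t+8O_t .
\]
Average over $t$. Exchangeability, Lemma~\ref{lem:menu} and \eqref{eq:DO}
yield $a_j\le C_2r\alpha_j$.

\emph{Divergence.} Consider an active step. If $h^i(X_t)=Y_t$, the informed
probability is the larger one, so coin $i$ contributes divergence at most
$2(1-p_i)\log(1/p_i)$. If $h^i(X_t)\ne Y_t$, it contributes
$-\log(1-p_i^2(1-p_i))\le2p_i^2\le2f_i+2o_i$.

It remains to sum $f_i$ over the wrong components. If all components are
wrong, the sum equals $b_q(Z_t)$. If some component $i'$ is right, the sum is
less than $1-f_{i'}$ because the step is active, and \eqref{eq:right} applies.
So each step contributes at most $18D_t+18O_t+2b_q(Z_t)$. The chain rule, data
processing, \eqref{eq:DO} and exchangeability give
$\E\KL(Q_j\|P_j)\le Cm(r\alpha_j+b_j)$.
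\end{proof}

\subsection{Proof of the relative chaining theorem}\label{app:chain}

For $j\ge1$ we have $\eta_j\le\eta_{j+1}\le2\eta_j$. The product
$\eta_j\alpha_j$ is proportional to $\sqrt{j2^{-j}}$, so it is nonincreasing
and $\sum_{j\ge s}\eta_j\alpha_j\le C\eta_s\alpha_s$. We first assume
$1\le s\le J$ and construct a rule with
\begin{equation}\label{eq:goal}
 \hat a-\hat b\le2\eta_s(\hat a+\hat b)+Cr(\eta_s\alpha_s+\alpha_J).
\end{equation}

\emph{Chains.} A \emph{chain} is a sequence $(Q'_s,\dots,Q'_\tau)$ of
distributions with $s\le\tau\le J$ and $Q'_j\ll P_j$. Draw $q_j\sim Q'_j$
independently and put
\[
 \Delta_s=\chi-q_s,\qquad\Delta_j=q_{j-1}-q_j\quad(j>s),\qquad
 \Delta=\sum_{j=s}^\tau\Delta_j=\chi-q_\tau .
\]
Let $K_s=\KL(Q'_s\|P_s)$, and let
$K_j=\KL(Q'_j\|P_j)+\KL(Q'_{j-1}\|P_{j-1})$ for $j>s$. Write $\Eh_3$ and
$\Eh_4$ for the average over the draws and over the observations in $I_3$ and
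$I_4$ respectively.

\emph{Comparing the two segments.} Condition on $I_1,I_2$ and the menus, and
pair the positions of $I_3$ with those of $I_4$. Independent swaps within
pairs preserve the law. For $x,x'\ge0$, the mean of $(1+x)(1-x')$ and
$(1+x')(1-x)$ is $1-xx'\le1$. So for any fixed $[0,1]$-valued $\phi$ and
$0<\eta\le1/2$,
\[
 \E\prod_{t\in I_4}(1+\eta\phi(Z_t))\prod_{t\in I_3}(1-\eta\phi(Z_t))\le1 .
\]
Take $\eta=\eta_j$, and let $\phi$ be the positive or the negative part of
$\Delta_j$. Average the product over $P_j\otimes P_{j-1}$, or over $P_s$ if
$j=s$. Do the same with $I_3$ and $I_4$ exchanged. This gives four variables
of mean at most one. Let $\xi_j$ be the logarithm of one plus their sum, so
that $\xi_j\ge0$ and $\E\xi_j\le\log5$.

Use the Donsker--Varadhan inequality and
$\log(1\pm\eta\phi)\ge\phi\log(1\pm\eta)$. For all chains at once,
\[
 \log(1+\eta_j)\,\Eh_4\phi+\log(1-\eta_j)\,\Eh_3\phi\le(K_j+\xi_j)/M ,
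\]
and the same holds with the segments exchanged. Now
$-\log(1-\eta)\le(1+2\eta)\log(1+\eta)$ and $\log(1+\eta)\ge\eta/2$. Hence
\[
 |\Eh_4\phi-\Eh_3\phi|\le2\eta_j\min\{\Eh_3\phi,\Eh_4\phi\}+\zeta_j/2,
 \qquad\zeta_j=\frac{4(K_j+\xi_j)}{\eta_jM}.
\]
Adding the positive and negative parts gives
\begin{align*}
 \Eh_4\Delta_s&\le\Eh_3\Delta_s+2\eta_s\Eh_4|\Delta_s|+\zeta_s,\\
 \Eh_4\Delta_j&\le\Eh_3\Delta_j+2\eta_j\Eh_3|\Delta_j|+\zeta_j,\qquad
 \Eh_4|\Delta_j|\le2\Eh_3|\Delta_j|+\zeta_j\qquad(j>s).
\end{align*}
Sum these, using $|\Delta_s|\le|\Delta|+\sum_{j>s}|\Delta_j|$ and
$\eta_s\le\eta_j\le1/2$:
\begin{equation}\label{eq:oracle}
 \Eh_4\Delta-2\eta_s\Eh_4|\Delta|
 \le\Bigl[\Eh_3\Delta+6\sum_{j=s+1}^\tau\eta_j\Eh_3|\Delta_j|
 +\sum_{j=s}^\tau\frac{8K_j}{\eta_jM}\Bigr]
 +\sum_{j=s}^J\frac{8\xi_j}{\eta_jM}.
\end{equation}

\emph{The rule.} The bracket depends on $h$ only through the additive term
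$\Eh_3\chi$, which is the same for all chains. So a minimizing chain, which
exists by compactness, can be found without $h$ and without the labels in
$I_4$. The rule outputs the mean of $q_\tau$ under this chain. By
exchangeability, the left side of \eqref{eq:oracle} then has expectation
$\hat a-\hat b-2\eta_s(\hat a+\hat b)$. The last sum has expectation at most
$C\eta_s\alpha_s$, because $1/(\eta_jN)\le\eta_j\alpha_j$.

\emph{A good chain.} Let $\tau$ be the first $j\in[s,J]$ with
$b_j\ge2C_2r\alpha_j$, and let $\tau=J$ if there is none. This index is not
random. Consider the chain $(Q_s,\dots,Q_\tau)$ from Lemma~\ref{lem:expert}.
For $j>s$ it has $\E\,\Eh_3|\Delta_j|\le a_j+b_j+a_{j-1}+b_{j-1}$. So its
bracket has expectation at most
\[
 a_\tau-b_\tau+C\sum_{j=s}^\tau\eta_j(r\alpha_j+b_j)
 \le a_\tau-b_\tau/2+Cr\eta_s\alpha_s .
\]
Here we used $b_j<2C_2r\alpha_j$ for $j<\tau$, and we fixed $c_0$ so small
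that $C\eta_\tau\le Cc_0\le1/2$. If $\tau<J$ then $a_\tau-b_\tau/2\le0$. If
$\tau=J$ then $a_\tau\le C_2r\alpha_J$. This proves \eqref{eq:goal}.

\emph{General $s$.} If $\eta_s>c_0$, predict $g$; the theorem holds because
$\hat a\le\eta_s\hat a/c_0$. Otherwise we claim
$\alpha_J\le C(\eta_s\alpha_s+\dDS/N)$. Indeed, level $J+1$ violates
\eqref{eq:J}. If it violates the second condition, then
$\alpha_{J+1}<\dDS/(c_0N)$. If it violates the first, then $J+1>s$ and
$c_0\alpha_{J+1}\le\eta_{J+1}\alpha_{J+1}\le\eta_s\alpha_s$.

If $J=0$, predict $g$, for which $\hat a\le\alpha_0$. If $J\ge1$, apply
\eqref{eq:goal} with $\min\{s,J\}$ in place of $s$. In both cases the claim
finishes the proof of Theorem~\ref{thm:chain}.\qed

\subsection{Proof of the population form}

Let $\widehat q_s$ be the suffix average of the rule in
Theorem~\ref{thm:chain}. If $\Lb<1$, a Chernoff bound shows that $g$ and $h$
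each make at most $k\Lb$ errors on the $2k$ observations, except with
probability $2e^{-k\Lb/6}\le2e^{-u}$. The theorem then applies to every prefix
of length $N\in(k,2k]$. If $\Lb=1$ it always applies.

For these prefixes $\eta_s\le\lambda$. So, for $c_1$ small enough,
\[
 \hat a\le(1+C\lambda)\hat b+C(\lambda r\alpha_s+r\dDS/k).
\]
Average over $N$. Apply the first inequality of Lemma~\ref{lem:suffix} to the
miss and the second to the gain. This gives \eqref{eq:pop}.\qed

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:list}}

We prove Theorem~\ref{thm:list} together with part (a). By monotonicity in
$v$, we may take $v=\omega_h(\eps)$ in (a) and $v=a(g)$ in (b). In (a), if
$v<\eps$, then Lemma~\ref{lem:mod} and $\cE\le a$ show that no predictor has
excess above $\eps$. So in (a) we assume $v\ge\eps$. The events used below
have total failure probability at most $13e^{-u}<\delta$.

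\emph{The third block.} Let
$\sigma(f,f')^2=k\,\P(f\text{ is right and }f'\text{ is wrong})$. A binomial
variable $B$ satisfies $\P(|\sqrt B-\sqrt{\E B}|>x)\le2e^{-x^2}$. This follows
from Chernoff's bound, since the divergence between Bernoulli laws with means
$p'$ and $p$ is at least $(\sqrt{p'}-\sqrt p)^2$. As $|G_j|\le4^j$, with
probability at least $1-e^{-u}$,
\begin{equation}\label{eq:val}
 |\hat\sigma(f,f')-\sigma(f,f')|\le3\sqrt j
 \qquad\text{for all }j\ge u\text{ and }f,f'\in G_j .
\end{equation}
On this event, changes of incumbent at levels $j\ge u$ lower the true risk.
Also, every score of $f$ in (b) is at most $k(L(g)-L(f))$, so
$L(\widehat f)\le L(g)$. Hence in (b) we may assume $\cE(g)>\eps$, which gives
$v>\eps$ and $b(g)\le v$.

Put $\Lambda=\log(e+L(h)/v)$ if $r=1$, and $\Lambda=\log(er/v)$ if $r\ge2$.
The hypothesis on $n$ gives
\begin{equation}\label{eq:kappa}
 \frac{v\,(r\dN\Lambda+u)}{\eps^2k}+\frac{r\dDS+u}{\eps k}\le\kappa ,
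\end{equation}
where the constant $\kappa$ can be made as small as we need.

\emph{The first block.} Let $r=1$. In (a), Lemma~\ref{lem:ref} gives
$L(g)\le CL(h)+\eps$. If $\cE(g)\le\eps/4$, go directly to the selection step
with $f^\circ=g$, $s=1$, $t=0$ and $j=\lceil u+2\rceil$. Otherwise, in both
parts,
\[
 L(h)+\eps/4\le L(g)\le C(L(h)+v),\qquad v\le\min\{1,4L(g)\}.
\]
In particular $kL(g)\ge8u$. So $L(g)/2\le\widehat L(g)\le2L(g)$ except with
probability $2e^{-u}$, and then
\[
 \min\{1,8L(g)\}\le\Lb\le33L(g).
\]
Thus Proposition~\ref{prop:pop} applies to any distribution under which $g$
and $h$ have risk at most $2L(g)$. For $r\ge2$ it applies because $\Lb=1$.

In all cases $v\le r\Lb$. Let $s$ be the least positive integer with
$r\alpha_s\le v$. Then $v/2\le r\alpha_s\le v$ and $s\le C\Lambda$. Write
$q=\widehat q_s$.

\emph{The second block in (a).} Take $\lambda=c'\eps/v$ with a small constant
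$c'\le c_1$. By \eqref{eq:kappa},
$\dN s/(k\alpha_s)\le C\kappa\eps^2/v^2\le\lambda^2$ for small $\kappa$. If
$\cE(q)>0$, then $b(q)\le a(q)\le v(1+\cE(q)/\eps)$ by Lemma~\ref{lem:mod}. So
\eqref{eq:pop} gives
\[
 \cE(q)\le C_1\bigl(c'\cE(q)+2c'\eps+\kappa\eps+\kappa\eps/c'\bigr).
\]
Choosing first $c'$ and then $\kappa$ small yields $\cE(q)\le\eps/8$. Put
$\Psi=\cE$.

\emph{The second block in (b).} Take $\lambda=\lambda_s$. Its definition and
\eqref{eq:kappa} give
\begin{equation}\label{eq:lam}
 \frac{s+u}{\lambda k}\le\lambda v\le C\sqrt\kappa\,\eps .
\end{equation}
So $\lambda\le c_1$, and the erasure probability is $\gamma=2C_1\lambda<1$.
Let primes refer to the distribution after erasure. Then $L'(g)=L(g)$ and
$L'(h)=L(h)+\gamma v\le2L(g)$, so \eqref{eq:pop} holds for that distribution.

Neither $q$ nor $h$ predicts $\bot$. Erasure therefore removes a fraction
$\gamma$ of the miss and of the gain on $\{Y\ne g(X)\}$. On this set the miss
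of $q$ is at most $a(g)=v$, and its gain is at least
$b(q)-b(g)\ge b(q)-v$. Hence
\[
 \cE'(q)\ge\cE(q)+\gamma b(q)-2\gamma v,\qquad b'(q)\le b(q).
\]
Substituting into \eqref{eq:pop} and using \eqref{eq:lam},
\[
 \cE(q)+\lambda b(q)\le C(\lambda v+\dDS/k)\le\eps/8 .
\]
Put $\Psi=\cE+\lambda b$.

\emph{Rounding.} In both parts $\Psi\ge-1$ and
$\E_U\Psi(q^U)=\Psi(q)\le\eps/8$. Some integer $t\ge0$ satisfies
\[
 \P_U\bigl(\Psi(q^U)\le\eps/4-t\eps/16\bigr)\ge2^{-t-1}.
\]
Otherwise, summing tails would give $\E_U(\eps/4-\Psi(q^U))_+\le\eps/16$, a
contradiction. Necessarily $t\le20/\eps$.

Let $j=\lceil s+t+u+1\rceil$. Then $j\le2(s+u)(1+t)$, and $j\le n$ by
\eqref{eq:kappa}. Since $2^j\ge2^{t+1}u$, with probability at least
$1-e^{-u}$ some $f^\circ\in G_j$ has
\begin{equation}\label{eq:cand}
 \Psi(f^\circ)\le\eps/4-t\eps/16 .
\end{equation}

\emph{Selection in (a).} Let $f'$ be the incumbent at the end of level $j$.
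Later changes lower the risk, so it suffices to show $\cE(f')\le\eps$. Suppose
not. By \eqref{eq:val},
$\sigma(f^\circ,f')\le\sigma(f',f^\circ)+12\sqrt j$. By Lemma~\ref{lem:mod},
\[
 \sigma(f^\circ,f')^2/k\le a(f')+b(f^\circ)
 \le v\,\cE(f')/\eps+v-\cE(f^\circ).
\]
Therefore, by the AM--GM inequality,
\[
 \cE(f')-\cE(f^\circ)\le\frac{24\,\sigma(f^\circ,f')\sqrt j}{k}
 \le\frac{\cE(f')}8+\frac\eps8-\frac{\eps}{8v}\cE(f^\circ)
 +\frac{Cvj}{\eps k}.
\]
The last term is at most $C\kappa\eps(1+t)$. With \eqref{eq:cand} and
$\eps\le v$ we obtain
\[
 \tfrac78\,\cE(f')\le\tfrac38\eps-t\eps/32+C\kappa\eps(1+t)\le\eps/2 ,
\]
a contradiction.

\emph{Selection in (b).} Since $L(f^\circ)<L(g)$, we have
$\sigma(g,f^\circ)\le\sigma(f^\circ,g)$. Also
$\sigma(f^\circ,g)^2\le k(b(f^\circ)+v)$. By \eqref{eq:val}, the score of
$f^\circ$ at level $j$ is at least
\[
 k(L(g)-L(f^\circ))-24\,\sigma(f^\circ,g)\sqrt j-36j ,
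\]
and $k(L(g)-L(\widehat f))$ is at least that score. The AM--GM inequality,
\eqref{eq:lam} and \eqref{eq:cand} now give
\[
 \cE(\widehat f)\le\Psi(f^\circ)+\lambda v+\frac{180j}{\lambda k}
 \le\frac\eps4-\frac{t\eps}{16}+C\sqrt\kappa\,\eps(1+t)\le\eps .
\]
This completes both proofs.\qed

\section{Proofs for the lower bounds}

We prove Theorems~\ref{thm:lower} and~\ref{thm:listlower} together, for
$r\ge1$. We import one fact from \cite{BCD}, in the form of
\cite[Lemma~4.2]{LHJG}: for every $D$ there is a pseudo-cube on $D$
coordinates with Natarajan dimension at most one.

\subsection{The class}

The factor $\log r$ comes from the following construction.

\begin{lemma}[A class that hits all large boxes]\label{lem:hit}
Let $r$ exceed a universal constant, and let
$m=\lfloor(\log_2r)/16\rfloor$. There is a set $F\subseteq[4r]^m$ of DS
dimension at most $3$ that meets every box $A_1\times\dots\times A_m$ with
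$A_i\subseteq[4r]$ and $|A_i|\ge r$.
\end{lemma}

\begin{proof}
Draw $\lceil r^{5/4}\rceil$ independent uniform vectors. Each such box has
probability at least $4^{-m}\ge r^{-1/8}$. So some box is missed with
probability at most $2^{4rm}\exp(-r^{9/8})$. Some two draws agree in three
coordinates with probability $O(r^{5/2}m^3r^{-3})$. Both bounds tend to zero.
Finally, a pseudo-cube on four or more coordinates would contain two vectors
that agree in three.
\end{proof}

Let $\cH$ be the union of the following parts, which use disjoint label sets:
\begin{enumerate}
\item[(i)] all maps from $\dN$ points to a countably infinite label set;
\item[(ii)] $r$ copies, each a separate part, of the imported pseudo-cube on
the same $\dDS$ points;
\item[(iii)] if $\dN\ge3$ and Lemma~\ref{lem:hit} applies, the product of
$\lfloor\dN/3\rfloor$ copies of $F$ on disjoint sets of points.
\end{enumerate}
The domain also contains an anchor $x_0$. Each part takes one fixed label of
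its own at $x_0$ and at all points not named in its definition.

A projection of a pseudo-cube is a pseudo-cube, so part (iii) has DS dimension
at most $\dN$. On two or more coordinates, neighbors share a label and hence
belong to the same part. The dimensions of $\cH$ are therefore the maxima over
the parts, namely $\dN$ and $\dDS$.

\subsection{Calibration}

Each hard distribution starts from a \emph{core}, which is a finitely
supported measure off the anchor. In each case some tuple $h$ takes, at every
point, $r$ labels of largest mass. The core mass $A$ that it covers is at most
$v/2$, and the core mass $B$ that it fails to cover is at most $L$.

Give $(x_0,h^1(x_0))$ mass $1-L-A$. Spread mass $L-B$ at $x_0$ over finitely
many labels used by no hypothesis, each of mass at most $\eps/r$. This anchor
part is the same throughout each family below. Then $\Ls=L(h)=L$.

The \emph{core excess} of a predictor is its excess over $h$ on the core, and
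it is nonnegative. The gain at the anchor is at most $\eps$. So a predictor
with excess at most $\eps$ has core excess at most $2\eps$, and its miss at
the anchor is at most $2\eps$. In particular
$\omega_h(\eps)\le A+2\eps\le v$, and we have an $(L,v,\eps)$-instance.

The constant classifier $h^1(x_0)$ has miss at most $A\le v$. It is the same
throughout each family, so supplying it as a baseline reveals nothing.

\subsection{The linear terms}

We adapt the fiber argument of \cite[Lemma~4.5]{LHJG}. Draw one uniform member
of each copy in part (ii). Spread mass $32\eps$ evenly over the resulting
$r\dDS$ labeled points. If $n\le r\dDS/(64\eps)$, each of them is unseen with
probability at least $1/2$.

Given all its other coordinates, a coordinate of a uniform member of a
pseudo-cube is uniform on at least two labels. So given the sample, each
possible value of an unseen label has probability at most $1/2$. At a point
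with $l$ unseen labels, a list of size $r$ therefore contains at most $r-l/2$
of the $r$ true labels in expectation.

The uncovered fraction of the core thus has mean at least $1/4$. It exceeds
$1/16$ with probability at least $1/5>\delta$, and the core excess then
exceeds $2\eps$. Hence $n>r\dDS/(64\eps)$.

Next take two disjoint sets of $r$ labels at one point of part (i), and spread
mass $8\eps$ evenly over one of them. Any list has core excess at least
$4\eps$ for one of the two choices. The core is unseen with probability
$(1-8\eps)^n\ge e^{-16\eps n}$. So $2\delta\ge e^{-16\eps n}$, which gives
$n\ge c\log(1/\delta)/\eps$.

\subsection{The quadratic terms}

Now let $v\le L$, and put $w=v/4$ and $\beta=64\eps/v\le1$. A \emph{grouped
core} has $p$ points. Each point carries the same number of disjoint groups of
$k$ labels, and this number is $r$ or $2r$. We require $2\le k\le2L/v$. Let
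$T=rp$. In each group one label is \emph{raised} and has mass $(1+\beta)w/T$.
The other labels have mass $w/T$.

A tuple that takes $r$ distinct raised labels at every point has
$A\le2w=v/2$ and $B\le2kw\le L$. A list that contains $H$ raised labels in
total has core excess at least $16\eps(1-H/T)$. Success therefore requires
$H\ge7T/8$.

There are at most $2T$ groups. Between two choices of raised labels, each
group contributes at most $\beta\log(1+\beta)\,w/T$ to the divergence of one
observation. So any two sample laws in such a family have divergence at most
\[
 I=2n\beta^2w=2048\,n\eps^2/v .
\]

\emph{Confidence.} Use part (i) with $r$ groups per point and $k=2$. Raise
either all first labels or all second labels. No list succeeds in both cases.
The Bretagnolle--Huber inequality gives $2\delta\ge e^{-I}/2$. Since
$\delta\le1/8$,
\begin{equation}\label{eq:conf}
 I\ge\log\frac1{4\delta}\ge\max\{\log2,\ \tfrac13\log(1/\delta)\}.
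\end{equation}

\emph{Dimension.} Choose the raised labels uniformly and independently. For a
fixed list, $H$ is a sum of independent indicators with mean at most $T/k$. By
Chernoff's bound,
\[
 \P(H\ge7T/8)
 \le\exp\Bigl(-T\bigl(\tfrac78\log\tfrac{7k}8-\tfrac78+\tfrac1k\bigr)\Bigr)
 \le e^{-cT\log k}.
\]
Fano's inequality then bounds the success probability of any learner by
$(I+\log2)/(cT\log k)$. Suppose that for every choice of raised labels, some
tuple takes $r$ distinct raised labels at every point. With \eqref{eq:conf} we
conclude
\begin{equation}\label{eq:fano}
 n\ge c\,vT\log k/\eps^2 .
\end{equation}

Part (i) has this property with $p=\dN$, $r$ groups per point and
$k=\lfloor2L/v\rfloor$. This gives $n\ge c\,vr\dN\log(e+L/v)/\eps^2$. Together
with \eqref{eq:conf} and the linear terms, it proves
Theorem~\ref{thm:lower}. It also proves Theorem~\ref{thm:listlower} when $r$
is bounded by a constant.

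For larger $r$, use part (iii) with $p=m\lfloor\dN/3\rfloor$, $2r$ groups per
point and $k=2$. In each copy of $F$, choose $r$ vectors one after another.
Before each choice, every point still has at least $r$ unused raised labels,
so Lemma~\ref{lem:hit} supplies a vector that uses only such labels. Thus
\eqref{eq:fano} applies and gives $n\ge c\,vr\dN\log r/\eps^2$. Since
$\log(erL/v)=\log r+\log(eL/v)$, Theorem~\ref{thm:listlower} follows.\qed

\subsection{Proof of Corollary~\ref{cor:conj}}

Take the union of $r$ full binary classes on the same $d$ points, with
disjoint label pairs, and add an anchor as above. On two or more coordinates,
a vector has at most one neighbor in each direction. On a single point other
than the anchor there are $2r\ge r+1$ labels. So both $r$-ary dimensions equal
one.

The $r$ label pairs form a grouped core with $p=d$ and $k=2$. Every choice of
raised labels is realized by a tuple with one member from each binary class.
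Hence \eqref{eq:conf} and \eqref{eq:fano} hold with $T=rd$.\qed

\end{document}
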